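# Online Learning of Markov Switching Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with $n$ experts, where the aim is to match the best Markov switching dynamics chosen in hindsight. Monteleoni and Jaakkola learn a single switching-rate over $T$ rounds by discretizing it at about $\sqrt T$ values, and leave the case of a full transition matrix open. For $d$ parameters such a grid has $T^{d/2}$ points. We show that, up to logarithms, $T$ can be replaced in this count by a ratio $\kappa$ between how fast the dynamics switches and how fast it forgets. For fixed $n$, our algorithm has the optimal regret $\frac d2\log T+O(1)$ on every sequence, using $\kappa^{d/2}(\log T)^{O(1)}$ memory and time per round. We also prove an unconditional memory lower bound for full matrices, which matches this exponent up to a factor $1-O(1/n)$.

## 1 Introduction

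A learner who combines experts on a non-stationary sequence needs a model of how the best expert changes. The `Fixed-share` algorithm [10] uses a Markov chain that leaves every expert at the same rate and treats all destinations alike. A general transition matrix can also express that some experts last longer than others, and that some tend to follow others. Such a matrix is seldom known in advance.

The scalar rate can be learned by Bayesian averaging [18, 19]. Monteleoni and Jaakkola [14] proved that using rate $\alpha$ in place of the best rate $\alpha^*$ costs at most $(T-1)D(\alpha^*\|\alpha)$. From this they derived `Learn-`$\alpha$, which attains regret $\frac12\log T+O(1)$ with $O(\sqrt T)$ copies of `Fixed-share`. De Rooij and van Erven [7] made the grid explicit and treated unknown horizons. Koolen and de Rooij [11] extended the relative entropy bound to exponential families of transitions. These bounds call for a spacing of order $T^{-1/2}$ in each parameter, and so for $T^{n(n-1)/2}$ copies in the case of a full matrix. Dynamic programming over transition counts, used for hidden Markov models in [9], likewise costs a power of $T$ that grows with $n$.

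Here we learn the transition matrix with optimal regret, at a cost per round that depends on $T$ only through logarithms when $\kappa$ is bounded (Theorem 1). The overall switching-rate is unrestricted, and entries of the matrix may vanish. We then show that the dependence on $\kappa$ is needed (Theorem 2). In particular, competing with all matrices takes $T^{1-O(1/n^2)}$ bits of memory, up to logarithms. Earlier memory bounds for experts, such as [17], grow with the number of experts, whereas ours holds with four.

## 2 Algorithms and performance guarantees

There are $n\ge2$ experts and a known horizon $T\ge2$. In round $t$ the learner chooses a distribution $p_t$ over the experts and then sees arbitrary losses $L(i,t)\in[0,\infty)$. Put $x_t(i)=e^{-L(i,t)}$ and $X_t=\mathrm{diag}(x_t)$. As in [14], the learner loses $-\log(p_t\cdot x_t)$. The *wealth* of a strategy over a set of rounds is the product of the factors $p_t\cdot x_t$.

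Weight vectors are rows. We write $\mathbf 1$ for the column of ones, $\bar w=w/(w\mathbf 1)$, $u$ for the uniform distribution, and $U=\mathbf 1u$. Inequalities between matrices are entrywise.

For a stochastic matrix $A$, the algorithm `Markov`$(A)$ sets $w_1=u$ and $w_{t+1}=w_tX_tA$, and plays $\bar w_t$. Its cumulative loss $L_T(A)$ satisfies

$$P(A):=e^{-L_T(A)}=\frac1n\sum_{i_1,\dots,i_T}\ \prod_{t<T}A_{i_ti_{t+1}}\prod_{t\le T}x_t(i_t).\tag{1}$$

A *family* $\mathcal F$ of dimension $d\ge1$ consists of the stochastic matrices in a $d$-dimensional rational affine space of matrices with unit row sums that contains $U$. `Fixed-share` is a family with $d=1$. The *full family* of all stochastic matrices has $d=n(n-1)$. Define

$$\alpha(A)=\max_i\min_j\sum_{l\ne j}A_{il},\qquad \delta(A)=\min_{i\ne i'}\sum_j\min(A_{ij},A_{i'j}),$$

$$\mathcal F_\kappa=\{A\in\mathcal F:\ \alpha(A)\le\kappa\,\delta(A)\}.$$

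Here $\alpha(A)$ is at most the largest switching-rate $\max_i(1-A_{ii})$, and $\delta(A)$ is Dobrushin's coefficient, a rate of forgetting. Roughly, $\kappa$ bounds the number of switches that the chain makes before it forgets its starting point. Section 4 gives examples. The *regret against* $\mathcal F_\kappa$ is the learner's cumulative loss minus $\min_{A\in\mathcal F_\kappa}L_T(A)$.

Constants in $O(\cdot)$ may depend on the family, and hence on $n$. They never depend on $T$, $\kappa$ or the losses.

### 2.1 Relative loss bounds

#### 2.1.1 Upper bound

**Theorem 1** *Let $\mathcal F$ be a family of dimension $d$, and let $1\le\kappa\le T$ be an integer. On every loss sequence, the deterministic algorithm* `Learn-A` *has regret against $\mathcal F_\kappa$ at most*

$$\frac d2\log T+d\log(3dn^{5/2})+6.\tag{2}$$

*It maintains $O(\kappa^{d/2}\log^{3d}T)$ weight vectors. Its memory in bits, and its number of bit operations per round, are $\kappa^{d/2}(\log T)^{O(1)}$. For $\kappa=T$ the bound holds against all of $\mathcal F$.*

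Each parameter thus needs $O(\sqrt\kappa\log^3T)$ points in place of $\sqrt T$. The proof occupies Sections 2.2 and 3.

#### 2.1.2 Lower bounds

We begin with a standard packing. Let $\Pr_V$ be the law of the Markov chain with transition matrix $V$ and uniform start.

**Lemma 1** *For each $d$-dimensional family $\mathcal F$ on $k$ states there is $c>0$ with the following property. For every $B\ge1/c$ there are at least $cB^{d/2}$ "codewords" $V\in\mathcal F_1$, with entries at least $1/(2k)$, and disjoint sets $G_V\subset\{1,\dots,k\}^B$ with $\Pr_V(G_V)\ge31/32$.*

**Proof**: All $V\in\mathcal F$ near $U$ lie in $\mathcal F_1$ and have entries at least $1/(2k)$. Let $N_{ij}$ count transitions and let $N_i=\sum_jN_{ij}$. The martingale $N_{ij}-V_{ij}N_i$ has variance at most $B$, and $N_i$ stochastically dominates a Binomial$(B-1,1/(2k))$ variable. By Chebyshev's inequality there is a constant $h$ such that, for large $B$,

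$$G_V=\{N_i\ge B/(4k)\text{ and }|N_{ij}-V_{ij}N_i|\le h\sqrt B\text{ for all }i,j\}$$

has probability at least $31/32$. On $G_V$ we have $|N_{ij}/N_i-V_{ij}|\le4kh/\sqrt B$. Take a packing of the neighborhood of $U$ with separation greater than $8kh/\sqrt B$ in the maximum norm. $\square$

A learner has $S$ *bits of memory* if it carries at most $S$ bits between rounds. It may know $t$, compute without limit, and consult a random string free of charge.

**Theorem 2** *(a) For every family, each deterministic learner has regret at least $\frac d2\log T-O(1)$ against $\mathcal F_1$ on some sequence.*

*(b) Let $\mathcal F$ be the full family on $n\ge4$ experts, $1\le\kappa\le T$, and $R\ge1$. Suppose that, on each fixed sequence with losses in $[0,\log(nT)]$, a learner with $S$ bits of memory has regret at most $R$ against $\mathcal F_\kappa$ with probability at least $3/4$. Then, for a constant $c_n>0$,*

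$$S+1\ \ge\ c_nR^{-4}\min\{\kappa^{d/2-n-1},\ T/\kappa\}.\tag{3}$$

Part (a) is the classical argument of [16], included to show that the leading term of (2) is optimal. In part (b), taking $\kappa=T^{2/(n(n-3))}$ shows that regret $R$ against all matrices requires $S+1\ge c_nR^{-4}T^{1-2/(n(n-3))}$.

A learner can also store the rounded losses of Section 3.2 in $O(T\log T)$ bits and recompute everything. So, for the full family, the memory needed for logarithmic regret is $\min\{\kappa^{d/2},T\}^{1-O(1/n)}$ up to logarithmic factors.

The proof of (b) hides one repeated item in each segment of a random stream. This device comes from work on the needle problem [1, 12]. The new step is to make a transition matrix profit from the repeated item.

**Proof of (a)**: For $y\in\{1,\dots,n\}^T$, let $x_t(i)$ be $1$ if $i=y_t$ and $1/(nT)$ otherwise. The learner's wealths, summed over $y$, total at most $(1+1/T)^T\le e$. By (1), $P(V)\ge\Pr_V(y)$. Lemma 1 with $B=T$ therefore shows that the best wealths in $\mathcal F_1$ total $\Omega(T^{d/2})$. For some $y$ the ratio of the two wealths is $\Omega(T^{d/2})$. $\square$

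**Proof of (b)**: By reducing $c_n$ we may assume that $B=\lfloor\kappa\rfloor$ is large. Apply Lemma 1 to the full family on $k=n-1$ states, obtaining $m\ge cB^{k(k-1)/2}$ codewords. Let $Q$ be the average of their laws on strings of length $B$. Put

$$r=\lceil R+\log n\rceil,\qquad \ell=\left\lfloor\min\left\{\frac{m}{2048e^9r^2B(B+1)},\ \frac{T}{r(B+1)}\right\}\right\rfloor .$$

If $\ell=0$, then (3) holds for small $c_n$. Otherwise it suffices to prove $S+1\ge\ell/(2r^2)$, because $k(k-1)/2-2=d/2-n-1$.

*The sequences.* Name the experts $0,\dots,k$. There are $r$ segments of $\ell$ blocks each, followed by zero losses up to time $T$. A block consists of one round of zero losses and then $B$ rounds driven by a string $y$, drawn from the law of the block's codeword. In those $B$ rounds, experts $1,\dots,k$ have $x_t(i)$ as in part (a), and $x_t(0)$ is the $Q$-probability of $y_t$ given the earlier symbols of the block. All losses lie in $[0,\log(nT)]$.

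Under the *null* law the blocks have independent uniform codewords. Under the *planted* law we also draw one uniform codeword $V$, and substitute it in one uniformly chosen block of each segment. Fix the learner's random string so that it has regret at most $R$ with probability at least $3/4$ under the planted law.

The learner's *gain* on a segment is the logarithm of its wealth divided by that of expert $0$. Raise a flag, permanently, after any segment with gain at least $g=1+\log(8r)$.

*The null law.* Here expert $0$ reports the true conditional probabilities. Each factor $p_t\cdot x_t/x_t(0)$ thus has conditional mean at most $1+1/T$. By Markov's inequality the flag is raised with probability at most $re^{1-g}=1/8$.

*The planted law.* Call a planted block good if $\Pr_V(y)\ge mQ(y)/32$. It fails to be good with probability at most

$$\frac1{32}+\frac1m\sum_V\frac m{32}Q(G_V)\le\frac1{16}.$$

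So with probability at least $7/8$ there are at least $r/2$ good blocks. Let $a=1/(\ell(B+1))$ and define, for $i,j\ge1$,

$$A_{00}=1-a,\qquad A_{0j}=a/k,\qquad A_{i0}=1/B,\qquad A_{ij}=(1-1/B)V_{ij}.$$

Column $0$ shows that $\delta(A)\ge1/B$, so $A\in\mathcal F_\kappa$.

Consider the path that follows $y$ in the good blocks and stays with expert $0$ in the other rounds of the segments. Relative to the wealth of expert $0$, each good block multiplies its weight in (1) by at least

$$a\,(1-1/B)^{B-1}\frac1B\cdot\frac m{32}\ \ge\ 64e^8r^2=e^{2g+6}.$$

The other factors contribute at least $(1-a)^{r/a}/n\ge e^{-2r}/n$. The final zero losses do not change $P(A)$. Hence, with probability at least $3/4-1/8=5/8$, the learner's total gain is at least $r(g+3)-2r-\log n-R\ge rg$. In that case the flag is raised.

*Comparison.* Let $\sigma_j$ consist of the memory and the flag after segment $j$. Let $\mathbb P_j$ be the planted law of $(\sigma_j,V)$. Let $\mathbb Q_j$ be the product of the null law of $\sigma_j$ and the uniform law of $V$. A planted segment acts on such pairs by a Markov kernel $K_j$, so

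$$\|\mathbb P_j-\mathbb Q_j\|_{TV}\le\|\mathbb P_{j-1}-\mathbb Q_{j-1}\|_{TV}+\|\mathbb Q_{j-1}K_j-\mathbb Q_j\|_{TV}.$$

We can sample from $\mathbb Q_{j-1}K_j$ by running the null law, with codewords $V_1,\dots,V_\ell$ in segment $j$, and setting $V=V_J$ for an independent uniform index $J$. The product of the marginals of this law is $\mathbb Q_j$. Since $V_J$ is independent of $J$, and the $V_i$ are independent,

$$I(\sigma_j;V)\le I(\sigma_j;V_J\mid J)=\frac1\ell\sum_iI(\sigma_j;V_i)\le\frac{S+1}\ell .$$

Pinsker's inequality and $\mathbb P_0=\mathbb Q_0$ give $\|\mathbb P_r-\mathbb Q_r\|_{TV}\le r\sqrt{(S+1)/(2\ell)}$. The flag shows that this distance is at least $1/2$. Therefore $S+1\ge\ell/(2r^2)$. $\square$

### 2.2 Algorithm `Stable-Markov`

We would like to run a few matrices and interpolate between them. However, $L_T(A)$ can bend sharply where one group of paths in (1) overtakes another. Hidden Markov likelihoods are known to be analytic near positive matrices [8], but we need a quantitative radius that survives as the switching-rate tends to zero.

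We therefore modify `Markov`$(A)$ by giving a small stake to a few side strategies. These earn a large wealth whenever the weights fail to forget their past, or are carried by paths with unusual transition counts. Certifying a rare event by a successful bet is the basic idea of game-theoretic probability [15].

Set

$$\mu=\frac1{2nT},\quad \epsilon=\frac1{2T},\quad \eta=\frac1{40},\quad N=n+2d,\quad \Lambda=\left\lceil\log\frac{8nN}{\eta^2\epsilon\mu}\right\rceil,$$

$$\lambda=\frac1{11\lceil\sqrt\kappa\rceil},\qquad \theta=\frac\eta{8\Lambda},\qquad \rho=\frac{\theta\lambda}d .$$

Note that $1/\rho$ is an integer of order $\sqrt\kappa\log T$.

Fix a *center* $C\in\mathcal F_{4\kappa}$ with entries at least $\mu$. Fix real matrices $E_1,\dots,E_d$ with zero row sums and $|E_k|\le C$. We consider

$$A(z)=C+\sum_kz_kE_k,\qquad z\in\mathbb D=\{z\in\mathbb C^d:\max_k|z_k|\le\rho\}.$$

For real $z\in\mathbb D$ the matrix $A(z)$ is stochastic and positive.

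Put $\gamma=\delta(C)/2$ and cut time into blocks of length $B=\lceil\Lambda/\gamma\rceil$, of which the last may be incomplete. Then

$$(1-\gamma)^B\le e^{-\Lambda},\qquad \alpha(C)B\le16\kappa\Lambda.\tag{4}$$

Within a block, number the rounds from $0$ and write $M_t(A)=X_0AX_1A\cdots X_{t-1}A$. In every block we restart $N$ side strategies, none of which depends on $z$.

* *Probes.* For each expert $i$, let $v_t$ be row $i$ of $M_t(C)$ and let $w_t=uM_t(C)$. Probe $i$ plays
$$q_t(j)\propto\left(\sqrt{\bar v_t(j)}-\sqrt{\bar w_t(j)}\right)^2+(1-\gamma)^t\big(\bar v_t(j)+\bar w_t(j)\big).\tag{5}$$
* *Tilts.* Let $g_k=E_k/C$ entrywise. For each of the $2d$ arrays $f=\pm\lambda g_k+\lambda^2g_k^2$, run `Markov`$(C^f)$, where row $i$ of $C^f$ is proportional to $C_{ij}e^{f_{ij}}$.

Let $r_t$ be the average, over the side strategies, of current wealth times current distribution. Let $W=r_B\mathbf 1$ be their average wealth over the block, and let $c=\bar w_B$. Since $M_B(C)$ ends with the factor $C$, every $c_j$ is at least $\mu$.

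`Stable-Markov`$(z)$ enters a block with a weight vector $\omega$, initially $u$. In round $t$ of the block it plays the normalization of

$$\tilde w_t=(1-\epsilon)\,\omega M_t(A(z))+\epsilon(\omega\mathbf 1)\,r_t .$$

It enters the next block with

$$\omega^+=(1-\epsilon)\,\omega M_B(A(z))+\epsilon(\omega\mathbf 1)\,W c .$$

The total weight is always the algorithm's wealth. Returning to global time, we write $\tilde p_t(z)$ for its prediction and $\tilde L_t(z)$ for its cumulative loss.

The first lemma says that the weights forget their start unless a probe becomes rich. It holds for every loss sequence. Forgetting in expectation under Dobrushin conditions is studied in [13]. Write $H(a,b)=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$.

**Lemma 2** *In a complete block, let $m_i$ be the sum of row $i$ of $M_B(C)$. Then*

$$|M_B(C)_{ij}-m_ic_j|\le\eta(m_i+\epsilon W)c_j .$$

**Proof**: A stochastic matrix $C$ contracts every $f$-divergence by the factor $1-\delta(C)$ [5]. In particular, $H(aC,bC)\le(1-\gamma)H(a,b)$ for distributions $a,b$.

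Fix $i$. Put $\zeta_t=(1-\gamma)^t$, $H_t=H(\bar v_t,\bar w_t)$ and

$$\Phi_t=\sqrt{(v_t\mathbf 1)(w_t\mathbf 1)}\,(H_t+2\zeta_t).$$

Let $a=\bar v_t\cdot x_t$ and $b=\bar w_t\cdot x_t$. Let $H'$ be the value of $H$ at the normalizations of $v_tX_t$ and $w_tX_t$. Using $2\sqrt{ab}\le a+b$,

$$\sqrt{ab}\,(H'+2\zeta_t)=2(1+\zeta_t)\sqrt{ab}-2\sum_jx_t(j)\sqrt{\bar v_t(j)\bar w_t(j)}\ \le\ (H_t+2\zeta_t)\,q_t\cdot x_t .$$

Since $H_{t+1}\le(1-\gamma)H'$, it follows that $\Phi_{t+1}\le(1-\gamma)(q_t\cdot x_t)\Phi_t$. We have $\Phi_0\le4$, and the probe's wealth is at most $NW$. Thus $\Phi_B\le4Ne^{-\Lambda}W$.

As $w_B\mathbf 1\ge m_i/n$, we obtain

$$\left(\sqrt{M_B(C)_{ij}}-\sqrt{m_ic_j}\right)^2\le m_iH_B\le4\sqrt n\,Ne^{-\Lambda}W\le\tfrac12\eta^2\epsilon\mu W .$$

Finally use $\mu\le c_j$ and the inequality $|s-s'|\le\eta s'+(2/\eta)(\sqrt s-\sqrt{s'})^2$, valid for $s,s'\ge0$. $\square$

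The second lemma says that perturbing the matrix has little effect unless a tilt becomes rich.

**Lemma 3** *For $z\in\mathbb D$ and $0\le t\le B$,*

$$|M_t(A(z))-M_t(C)|\le\eta M_t(C)+\eta\epsilon\mu\,\mathbf 1r_t .$$

**Proof**: The rows of $E_k$ sum to zero and $|E_k|\le C$. Hence $\sum_jC_{ij}g_{k,ij}=0$ and $\sum_jC_{ij}g_{k,ij}^2\le\sum_j|E_{k,ij}|\le2\alpha(C)$. Each tilt has $|f|\le\frac32\lambda|g_k|\le1$, so $e^f\le1+f+f^2$. Every row normalizer of $C^f$ is therefore at most $e^{7\lambda^2\alpha(C)}$.

Consider a path $s$ with $t$ transitions, and write $A[s]$ for the product of the entries of $A$ along it. With sums taken along the path, put

$$Y=\max_f\sum f=\max_k\Big(\lambda\Big|\sum g_k\Big|+\lambda^2\sum g_k^2\Big)\ge0 .$$

By (4), $7\lambda^2\alpha(C)B\le\Lambda$. Consequently $C[s]e^Y\le e^\Lambda\sum_fC^f[s]$.

The ratio $A(z)[s]/C[s]$ is the product of $1+\sum_kz_kg_k$ along the path. For complex $|y|\le1/2$ we have $|\log(1+y)-y|\le|y|^2$. So the ratio has a logarithm of modulus at most

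$$\sum_k\Big(\rho\Big|\sum g_k\Big|+d\rho^2\sum g_k^2\Big)\le\theta Y .$$

The ratio thus differs from $1$ by at most $e^{\theta Y}-1$. This is at most $\eta$ if $Y\le4\Lambda$, and at most $e^{Y/2}\le e^{Y-2\Lambda}$ otherwise. In both cases

$$|A(z)[s]-C[s]|\le\eta\,C[s]+e^{-\Lambda}\sum_fC^f[s].$$

Multiply by the path's factors $x$ and sum over the paths from $i$ to $j$. The lemma follows from $\sum_fM_t(C^f)_{ij}\le nNr_t(j)$ and $nNe^{-\Lambda}\le\eta\epsilon\mu$. $\square$

**Theorem 3** *The following hold on every loss sequence.*

*(i) For real $z\in\mathbb D$, $\ \tilde L_T(z)\le L_T(A(z))+\log2$.*

*(ii) For each $t$, the functions $\tilde p_t$ and $\tilde L_t$ are holomorphic on $\mathbb D$. There the entries of $\tilde p_t$ have modulus at most $2$, and $\tilde L_t$ is within $T$ of a real constant.*

**Proof**: Dropping the side strategies leaves wealth at least $(1-\epsilon)^TP(A(z))\ge P(A(z))/2$. This proves (i).

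For (ii), Lemmas 2 and 3 give, in a complete block,

$$|M_B(A(z))_{ij}-m_ic_j|\le3\eta(m_i+\epsilon W)c_j .$$

The matrix that takes $\omega$ to $\omega^+$ therefore has entries $b_ic_j(1+\Delta_{ij}(z))$, where $b_i=(1-\epsilon)m_i+\epsilon W>0$ and $|\Delta_{ij}|\le3\eta$.

We claim that at the start of every block

$$\omega_i=\sigma(z)\,c^-_i(1+\xi_i(z)),\qquad\sigma(z)\ne0,\qquad|\xi_i|\le4\eta,$$

where $c^-$ is the vector $c$ of the previous block, or $u$ in the first block. The claim is clear initially. Given it for one block, set $\sigma^+=\sigma\sum_ic_i^-b_i(1+\xi_i)$, which is nonzero. Then $\omega_j^+=\sigma^+c_j(1+\xi_j^+)$ with

$$|\xi_j^+|=\left|\frac{\sum_ic_i^-b_i(1+\xi_i)\Delta_{ij}}{\sum_ic_i^-b_i(1+\xi_i)}\right|\le3\eta\,\frac{1+4\eta}{1-4\eta}\le4\eta .$$

This proves the claim.

Within any block, $\tilde w_t=\omega K_t(z)$ for $K_t(z)=(1-\epsilon)M_t(A(z))+\epsilon\mathbf 1r_t$. Lemma 3 gives $|K_t(z)-K_t(0)|\le\eta K_t(0)$. So $\tilde w_t/\sigma$ is entrywise within relative error $6\eta$ of the positive vector $c^-K_t(0)$.

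Normalizing, and using $12\eta/(1-6\eta)<1/2$, we find for each round a distribution $\pi_t$, independent of $z$, with $|\tilde p_t(z)-\pi_t|\le\pi_t/2$. No denominator vanishes, so $\tilde p_t$ is holomorphic. Each term $-\log(\tilde p_t(z)\cdot x_t)$ is holomorphic and within $\log2$ of $-\log(\pi_t\cdot x_t)$. Summing over rounds proves (ii). $\square$

## 3 Relative loss and discretization

In [14] a parameter is represented by its nearest grid point, so the discretization error falls quadratically with the number of points. After stabilization we can interpolate, and the error falls exponentially.

**Corollary to Theorem 3** *Interpolate $\tilde L_t$, or an entry of $\tilde p_t$, on $[-\rho/4,\rho/4]^d$ using $D$ Chebyshev nodes per coordinate. The error on this box is at most $2dTD^{d-1}6^{-D}$.*

**Proof**: Cauchy's estimate bounds the $D$th derivative in any one coordinate by $T\,D!\,(3\rho/4)^{-D}$. The monic polynomial vanishing at the nodes has modulus at most $2(\rho/8)^D$. The error in one coordinate is thus at most $2T6^{-D}$. Interpolate the coordinates in turn, noting that each interpolation operator has norm at most $1+\frac2\pi\log D\le D$. $\square$

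### 3.1 Discretization

We index matrix entries by $e$. A set $J$ of $d$ entries is a *coordinate set* if these entries determine a member of $\mathcal F$. For any positive weights $\tau_e$ there is a coordinate set $J$ such that every direction $E$ parallel to $\mathcal F$ satisfies

$$\frac{|E_e|}{\tau_e}\le\sum_{e'\in J}\frac{|E_{e'}|}{\tau_{e'}}\qquad\text{for all }e.\tag{6}$$

To see this, choose $d$ of the functionals $E\mapsto E_e/\tau_e$ with the largest absolute determinant and apply Cramer's rule. This is the barycentric spanner of [2].

Cut the polytope $\{A\in\mathcal F:A_e\ge\mu\text{ for all }e\}$ into $d$-dimensional *cells* by the hyperplanes

$$A_e=2^{-a}(1+b\rho/4),\qquad 1\le a\le\lceil\log_2(1/\mu)\rceil,\quad 0\le b\le4/\rho,$$

with $a,b$ integers. Within a cell each entry varies by a factor of at most $1+\rho/4$. There are $O(\sqrt\kappa\log^2T)$ hyperplanes, and so $O(\kappa^{d/2}\log^{2d}T)$ cells.

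Choose a vertex $C$ of each cell as its center, and *keep* the cell if $C\in\mathcal F_{4\kappa}$. In a kept cell take the set $J$ from (6) with $\tau=C$. Let $E_k$ be the direction that equals $C$ at the $k$th entry of $J$ and vanishes at the other entries of $J$. Then $|E_k|\le C$, and the cell is contained in $\{A(z):z\in[-\rho/4,\rho/4]^d\}$. This defines $\tilde p_t(A)$ and $\tilde L_t(A)$ on the kept cells, uniquely apart from their boundaries.

For a coordinate set $J$, let $\nu_J$ be the measure $\prod_{e\in J}dA_e/(2\sqrt{A_e})$ on the kept cells. The prior $\nu=n^{-2d}\sum_J\nu_J$ has mass at most $1$. The ideal top-level prediction is

$$p_t^\circ=\frac{\int e^{-\tilde L_{t-1}(A)}\,\tilde p_t(A)\,d\nu}{\int e^{-\tilde L_{t-1}(A)}\,d\nu}.\tag{7}$$

`Learn-A` runs `Stable-Markov` only at the $D^d$ Chebyshev nodes of each kept cell, with $D=O(\log T)$. From the interpolants it computes a vector $\hat p_t\ge0$ within $\mu$ of $p_t^\circ$ in every entry, as shown in Section 3.3. It plays $p_t(j)\propto\hat p_t(j)+\mu$.

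### 3.2 Regret bound for `Learn-A`

The next lemma adapts the argument of [14], which combines first-order optimality with Jensen's inequality over paths.

**Lemma 4** *For every $A\in\mathcal F_\kappa$, and for every $A\in\mathcal F$ if $\kappa=T$,*

$$\int P\,d\nu\ \ge\ e^{-5/4}\,n^{-2d}\,(3d\sqrt{nT})^{-d}\,P(A).$$

**Proof**: Let $\mathcal G$ be the compact set of matrices in $\mathcal F_\kappa$ with entries at least $1/(nT)$. For $A^s=(1-s)A+sU$ we have

$$\alpha(A^s)\le(1-s)\alpha(A)+s,\qquad\delta(A^s)=(1-s)\delta(A)+s .$$

Hence $\mathcal G$ is star-shaped about $U$, and $A^{1/T}\in\mathcal G$ in both cases of the lemma. Let $A^*$ maximize $P$ on $\mathcal G$. By (1), $P(A^*)\ge P(A^{1/T})\ge P(A)/e$.

Let $\bar N_e$ be the expected number of transitions $e$ when paths are weighted by their terms in $P(A^*)$. The derivative of $\log P$ at $A^*$ toward $U$ is nonpositive. This says that $\sum_e\bar N_e(1/(nA_e^*)-1)\le0$, and so $\sum_e\bar N_e/A^*_e\le nT$.

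Take $J$ from (6) with $\tau_e=\sqrt{A_e^*}$. Consider the box of directions $E$ with $|E_e|\le d^{-1}\sqrt{A_e^*/(4nT)}$ for $e\in J$. On this box, every entry satisfies

$$|E_e|\le\sqrt{A_e^*/(4nT)}\le A_e^*/2 .$$

Both $\alpha$ and $\delta$ are monotone and homogeneous in the entries, and $3(1+\rho/4)^2\le4$. So the matrices $A^*\pm E$ lie in kept cells. Jensen's inequality gives

$$\log\frac{P(A^*+E)P(A^*-E)}{P(A^*)^2}\ge\sum_e\bar N_e\log\Big(1-\frac{E_e^2}{A_e^{*2}}\Big)\ge-\sum_e\frac{\bar N_e}{2nTA_e^*}\ge-\frac12 .$$

The box is symmetric, so the uniform average of $P(A^*+E)$ over it is at least $e^{-1/4}P(A^*)$. Its volume in the coordinates $J$ is $\prod_{e\in J}d^{-1}\sqrt{A_e^*/(nT)}$. On it, $\nu_J$ has density at least $\prod_{e\in J}(3\sqrt{A_e^*})^{-1}$. Multiplying these bounds proves the lemma. $\square$

**Proof of (2)**: The losses of (7) telescope to at most $-\log\int e^{-\tilde L_T}d\nu$. By Theorem 3(i) and Lemma 4, the regret of $p_t^\circ$ is at most

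$$\tfrac d2\log T+d\log(3dn^{5/2})+\tfrac54+\log2 .$$

The played distribution satisfies $p_t(j)\ge\max\{p_t^\circ(j),\mu\}/(1+1/T)$. Playing it in place of $p_t^\circ$ adds at most $1$.

To work in finite precision, scale each $x_t$ to have largest entry $1$, which changes no regret. Feed the algorithm a vector $x_t'$ with $O(\log T)$-bit entries such that $x_t\le x_t'\le x_t+1/(nT^2)$. This only lowers each comparator's loss. Since $p_t\cdot x_t\ge1/(3nT)$, we have $p_t\cdot x_t'\le(1+3/T)\,p_t\cdot x_t$. Rounding thus adds at most $3$. The additive terms total less than $6$. $\square$

### 3.3 Computing the prediction

The posterior in (7) may concentrate near a curved set, so we integrate it by a general method. The following tool adapts the subdivision by signs of derivatives used by Binyamini, Novikov and Zak [4, Section 5.1]. We include a proof because we need a running time.

We use the fact that, in a fixed number of real variables, quantifier elimination and cylindrical algebraic decomposition, with formulas for the cells, take polynomial time [6; 3, Chapter 11]. Formulas have integer coefficients, and their polynomials are written densely.

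**Lemma 5** *Fix $k$. If the graph of $h:[0,1]^k\to[-1,1]$ is given by a quantifier-free semi-algebraic formula of length $s$, then $\int h$ can be computed to within $2^{-p}$ in $(s+p)^{O_k(1)}$ bit operations.*

**Proof**: Put $r=p+3$. We first construct a single quadrature rule for all smooth $f:(0,1)\to[-1,1]$ whose $r$th derivative is monotone.

Let $\Delta=\min(y,1-y)$. Finite differences of order $r$ and step $\Delta/(2r)$ produce a point on each side of $y$ at which $|f^{(r)}|\le(4r/\Delta)^r$. By monotonicity, $|f^{(r)}(y)|/r!\le(4e/\Delta)^r$.

Cut each interval $[2^{-a-1},2^{-a}]$, $1\le a<r$, and its mirror image into $32$ equal pieces. Interpolation at $r$ equally spaced points of a piece has error at most $(4e/32)^r\le2^{-r}$. Integrating the interpolants gives rational nodes $y_l$ and weights $\beta_l$, computable in time $r^{O(1)}$, with

$$\Big|\int_0^1 f-\sum_l\beta_lf(y_l)\Big|\le3\cdot2^{-r}.$$

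Now induct on $k$. The case $k=0$ is bisection. For $k\ge1$ write $h=h(x,y)$ with $y$ scalar.

Let $F(x,y,v)$ be the square-free part of the product of the nonzero polynomials in the formula. It vanishes on the graph $v=h(x,y)$, because the graph has empty interior. The resultant of $F$ and $F_v$ in $v$ is a nonzero polynomial. On an open set where it does not vanish and $h$ is continuous, $h$ is analytic and $\partial_y^jh=Q_j/F_v^{2j-1}$ along the graph, where $Q_1=-F_y$ and

$$Q_{j+1}=F_v(F_v\,\partial_yQ_j-F_y\,\partial_vQ_j)-(2j-1)Q_j(F_vF_{vy}-F_yF_{vv}).$$

The polynomial $Q_{r+1}$ has size polynomial in $s+r$.

Compute a cylindrical decomposition adapted to the formula, the resultant, $F_v$ and $Q_{r+1}$. Up to a null set, it divides the cube into polynomially many bands $\{x\in Z,\ a(x)<y<b(x)\}$. On each band $h$ is analytic and $\partial_y^{r+1}h$ has constant sign.

Apply the quadrature rule in $y$. With total error at most $3\cdot2^{-r}$, the integral of $h$ is the sum over bands of

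$$\sum_l\beta_l\int_Z\big(b(x)-a(x)\big)\,h\big(x,\,a(x)+y_l(b(x)-a(x))\big)\,dx .$$

Each integrand, extended by zero, maps $[0,1]^{k-1}$ to $[-1,1]$. By quantifier elimination it has a formula of polynomial length. Evaluate these polynomially many integrals separately by induction, to enough bits that their weighted errors total at most $2^{-p-1}$. $\square$

**Proof of the resource bounds in Theorem 1**: *Set-up.* Each cell has a vertex at which $d$ bounding hyperplanes meet, and each point lies in at most $2^{n^2}$ cells. The cells can therefore be listed within the time allowed for one round. Their inequalities, centers and directions have $O(\log T)$ bits. With $O(\log^dT)$ nodes per cell, there are $O(\kappa^{d/2}\log^{3d}T)$ weight vectors.

*Node values.* The weight recursions are linear with positive coefficients, so relative rounding errors accumulate additively. The only subtraction in an update is in (5). There each numerator is at least $(1-\gamma)^B\mu\ge e^{-4\Lambda}\mu=T^{-O(1)}$, and $q_t$ is not fed back into $v_t$ or $w_t$. Floating-point numbers of $O(\log T)$ bits thus give the node values to any fixed inverse-polynomial accuracy.

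By the Corollary we obtain, on each kept cell, polynomials $\hat L$ and $\hat q_j$ within $\mu/20$ of $\tilde L_{t-1}$ and $\tilde p_t(j)$. They have degree $O(\log T)$ and rational coefficients of polylogarithmic length. Substituting them in (7) changes each entry by less than $\mu/2$.

*The denominator.* By bisection and quantifier elimination in each cell, find $L_0$ such that the minimum of $\hat L$ over all kept cells lies in $[L_0,L_0+1]$. Work in the coordinates $z$. Each cell is a full-dimensional polytope with an $O(\log T)$-bit description, so its volume is at least $T^{-O(1)}$. The density of $\nu$ lies between $T^{-O(1)}$ and $T^{O(1)}$. By Theorem 3(ii) and Cauchy's estimate, $\tilde L_{t-1}$ is $T^{O(1)}$-Lipschitz on the cell. Shrinking the minimizing cell toward the minimizer by a factor $T^{-O(1)}$ gives a set on which $\hat L\le L_0+2$. Hence

$$\int e^{L_0-\hat L}\,d\nu\ge T^{-O(1)}.$$

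*The integrals.* There are $T^{O(1)}$ cells. It therefore suffices to compute the integrals of $e^{L_0-\hat L}$ and $e^{L_0-\hat L}\hat q_j$, on each cell and for each $\nu_J$, to a small inverse-polynomial absolute error. For a large constant $K$, replace the exponential by zero where $\hat L-L_0>K\log T$, and by a Taylor polynomial of degree $O(\log T)$ elsewhere. Each integrand, including the density, is now semi-algebraic, bounded by $T^{O(1)}$, and described by a formula of polylogarithmic length. After rescaling, Lemma 5 evaluates it in $(\log T)^{O(1)}$ bit operations.

Sum over cells, divide, and replace negative entries by zero. This yields $\hat p_t$ within the stated time and memory. $\square$

## 4 Application to particular switching dynamics

In each of the following classes the overall switching-rate is arbitrary, and Theorem 1 gives polylogarithmic time per round for fixed $n$.

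**Unknown rate and unknown destinations.** Let $A=(1-a)I+aM$, with $a\in[0,1]$ and $M$ stochastic. Then $\alpha(A)\le a$ and $\delta(A)\ge a\delta(M)$. For a constant $\kappa$, one run of `Learn-A` competes with every $a$ and every $M$ with $\delta(M)\ge1/\kappa$. This class has full dimension. The regret is $\frac{n(n-1)}2\log T+O(1)$, and the corresponding grid would have order $T^{n(n-1)/2}$ points.

**Unknown restart distribution.** The matrices $(1-a)I+a\mathbf 1w$, with $w$ any distribution, lie in $\mathcal F_1$ for a family of dimension $n$. The regret against all pairs $(a,w)$ is $\frac n2\log T+O(1)$.

**Two experts.** If the rows of $A$ are $(p,1-p)$ and $(q,1-q)$ in some order, with $p\le q$, then $\delta(A)=p+1-q\ge\alpha(A)$. So $\kappa=1$ covers every transition matrix, with regret $\log T+O(1)$. By Theorem 2, polylogarithmic memory cannot cover every matrix once there are four experts.

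The scalar family of [14] is covered by $d=1$ and $\kappa=2$. Rates up to $1-1/n$ belong to the second class above. Larger rates have $\delta\ge1/2$ if $n\ge3$, and belong to the third class if $n=2$. The additive constant in (2) is then of order $\log n$, whereas that of [14] does not depend on $n$.

## 5 Conclusion

We extended the online learning of a switching-rate to transition matrices, with optimal regret on every sequence. The number of points needed per parameter is $\sqrt\kappa$ up to logarithms, and the memory lower bound shows that the resulting exponent is nearly optimal among all algorithms.

The results concern a fixed number of experts. The power of $\log T$ coming from Lemma 5 grows quickly with $d$, and we do not claim that the algorithm is practical as it stands. The exponents $d/2$ and $d/2-n-1$ still differ. It also remains open whether all matrices on three experts can be learned with polylogarithmic memory.
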